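\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\F{{\mathbf F}}
\def\dd{\mathrm{d}}

\title{Functional limits of deep Gaussian neural networks\\ by sorting the units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{bracale} that a deep neural network with Gaussian parameters and Lipschitz activation converges weakly in function space, as its width grows, to a Gaussian process with locally $\gamma$-H\"older paths for every $\gamma<1$. We show that: i) the limit arises from iterating one non-random Lipschitz map on $L^2(0,1]$; ii) the network of width $n$ arises, exactly, from the same iteration when each iterate is first replaced by its values at $n$ sorted uniform points; iii) this replacement tends to the identity. The triangle inequality then gives convergence in mean, one input and one unit at a time. The proof needs no characteristic functions, no convergence of random covariance matrices and no compactness of measures.
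\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{neal} observed that a neural network with one hidden layer and independent Gaussian parameters approaches a Gaussian process as that layer widens. For a deep network of width $n$, with input $x\in\R^I$ and activation $\phi$, the question concerns the recursion
\begin{equation}\label{net}
\begin{aligned}
f_i^{(1)}(x,n)&=b_i^{(1)}+\sum_{j=1}^I w_{i,j}^{(1)}x_j,\\
f_i^{(l+1)}(x,n)&=b_i^{(l+1)}+\frac1{\sqrt n}\sum_{j=1}^n w_{i,j}^{(l+1)}\phi\big(f_j^{(l)}(x,n)\big),\qquad l\ge1 .
\end{aligned}
\end{equation}
\citet{lee} widened the layers one after another, \citet{matthews} widened them together, and \citet{yang} treated other architectures. These results involve at most countably many inputs. \citet[Theorems 1 and 2]{bracale} proved the functional version: for Lipschitz $\phi$, the units of a layer converge jointly in distribution, as continuous functions on $\R^I$, to independent Gaussian processes. That theorem is our subject.

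The proofs known to us have two parts. The first fixes $k$ inputs. Given one layer, the next is Gaussian with a random $k\times k$ covariance matrix, which is an average over dependent units. One shows that this matrix converges, and then that the laws do. \citet{bracale} use de Finetti's theorem and characteristic functions. \citet{hanin} uses characteristic functions and an inductive variance estimate for averages over a layer, and \citet{bassetti} use a law of large numbers for exchangeable arrays; both also cover non-Gaussian weights. \citet{basteri} run an induction in Wasserstein distance, based on a perturbation bound for matrix square roots. The second part, needed to pass from $k$ inputs to function space, is to prove tightness and apply Prohorov's theorem. Quantitative functional bounds require more: square roots of covariance operators in \citet{favaro}, and Stein's method in \citet{bala}.

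Here we never study the joint law of the network at several inputs. We build the networks and their limit on one probability space, where one layer takes the form
\[
h\mapsto TS_nh\quad\text{at width }n,\qquad\qquad h\mapsto Th\quad\text{in the limit}.
\]
In these formulas $h$ is a function on $(0,1]$, the map $T$ is Lipschitz and non-random, and $S_nh$ is the step function that lists the values of $h$ at $n$ sorted uniform points. Since $S_n$ preserves $L^p$ norms in mean and tends to the identity, the induction over layers is the single line
\[
\|TS_nh_n-Th\|_p\le C\big(\|h_n-h\|_p+\|S_nh-h\|_p\big).
\]
This is convergence in mean, so it holds jointly over inputs and units with no further argument. Kolmogorov's dyadic estimate, which is needed in any case for the H\"older property of the limit, makes it locally uniform.

Several ingredients are borrowed. Splitting the error into an inherited term and a sampling term is the scheme of \citet{basteri}. \citet{guth} describe an infinite network as a deterministic cascade of maps between Hilbert spaces and align finite networks with it by rotations, which they control through the convergence of kernels. These two works are the closest to ours. Alignment of shallow networks by permutations appears in \citet{entezari}. Sampling labels for the units from a fixed probability space is the neuronal embedding of \citet{nguyen}, introduced for the mean-field scaling. \citet{chaintron} represent infinite Gaussian weights by white noise, and operator representations and couplings for trained networks are studied in \citet{mup}. Sorting uniform labels to obtain convergence in norm is a standard device for graph limits; see \citet{borgs}. Our contribution is the observation that white noise and sorted labels together reproduce the law of \eqref{net} exactly, so that the convergence of covariances need not be proved at all.

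Section \ref{sec:setting} fixes the notation, and Section \ref{sec:sketch} lists the steps. Section \ref{sec:limit} carries them out, and Section \ref{sec:discussion} compares the result with earlier proofs. The supplementary material (SM) contains the dyadic estimate and the finite-dimensional limit for activations of polynomial growth.

\section{Setting}\label{sec:setting}

Fix $I\ge1$ and $\sigma_w,\sigma_b>0$. Except in SM B, the activation $\phi:\R\to\R$ is Lipschitz with constant $L_\phi$. We write $|\cdot|$ for the Euclidean norm and give $\R^\infty$ the distance
\[
d(u,v)=\sum_{i\ge1}2^{-i}\frac{|u_i-v_i|}{1+|u_i-v_i|}.
\]
The spaces $C(\R^I;\R)$ and $C(\R^I;\R^\infty)$ carry the topology of uniform convergence on compact sets. They are separable and metrizable, and their Borel $\sigma$-fields are generated by the evaluations. For $R\ge1$ and $0<\gamma<1$ put
\[
K_R=[-R,R]^I,\qquad [u]_{\gamma,R}=\sup_{x\ne y\in K_R}\frac{|u(x)-u(y)|}{|x-y|^\gamma}.
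\]

\begin{definition}\label{def:net}
A network of width $n$ is a family of processes $f_i^{(l)}(n)=f_i^{(l)}(\cdot,n)$, $i,l\ge1$, given by \eqref{net}, where all weights $w_{i,j}^{(l)}\sim N(0,\sigma_w^2)$ and biases $b_i^{(l)}\sim N(0,\sigma_b^2)$ are independent. Its $l$-th layer is $\F^{(l)}(n)=(f_i^{(l)}(n))_{i\ge1}$.
\end{definition}

\noindent\textbf{Remark}: as in \citet{bracale}, a layer has infinitely many units, of which the first $n$ feed the next layer. Each unit is a composition of Lipschitz maps, with a Lipschitz constant bounded by a polynomial in the absolute values of finitely many weights. The mean of this bound is finite and independent of $i$. Summing against $2^{-i}$ shows that $\F^{(l)}(n)$ is a.s.\ Lipschitz for $d$.

\begin{definition}\label{def:cov}
The limiting covariances are
\[
\Sigma^{(1)}(x,y)=\sigma_b^2+\sigma_w^2\,x\cdot y,\qquad
\Sigma^{(l+1)}(x,y)=\sigma_b^2+\sigma_w^2\,\E\big[\phi(G(x))\phi(G(y))\big],
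\]
where $G$ is a centered Gaussian process with covariance $\Sigma^{(l)}$.
\end{definition}

\noindent\textbf{Remark}: Lemma \ref{lem:limit} constructs these Gaussian processes explicitly.

\section{Plan sketch}\label{sec:sketch}

Convergence in distribution, written $\stackrel{d}{\to}$, depends only on the law of the network at each width, and it follows from convergence in probability. We may therefore realize the weights differently for different $n$ and aim at convergence in mean. The passage from single inputs to functions is the classical Kolmogorov--Chentsov argument \citep[Theorem 3.23]{kallenberg}, in the following form. For completeness it is proved in SM A.

\begin{prop}[from points to paths]\label{prop:chain}
Let $X,X_1,X_2,\dots$ be real processes on $\R^I$, defined on one probability space, and let the $X_n$ have continuous paths. Suppose that for every $p\ge2$ there is $M_p<\infty$ such that, for all $x,y\in\R^I$,
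\[
\sup_n\|X_n(x)-X_n(y)\|_p\le M_p|x-y|,\qquad \lim_{n\to\infty}\|X_n(x)-X(x)\|_p=0 .
\]
Then $X$ has a continuous version, and for this version, every $R\ge1$ and every $0<\gamma<1$,
\[
\E[X]_{\gamma,R}<\infty,\qquad \lim_{n\to\infty}\E\sup_{K_R}|X_n-X|=0 .
\]
\end{prop}

The hypotheses are reached in four steps, each taking one lemma.

\medskip
\noindent\textbf{Step A)} Obtain the Gaussian limit by iterating a Lipschitz map $T$.

\noindent\textbf{Step B)} Obtain a network of width $n$ by inserting a sampling operator $S_n$ before each use of $T$.

\noindent\textbf{Step C)} Check that $S_n$ preserves norms and tends to the identity.

\noindent\textbf{Step D)} Compare the two iterations.

\medskip
We use three textbook facts. The interval $(0,1]$ with Lebesgue measure carries a sequence of independent Gaussian variables, built from disjoint sets of binary digits. Bounded continuous functions are dense in $L^p=L^p(0,1]$ for $p<\infty$. The empirical distribution function $H_n$ of $n$ independent uniform points satisfies $\sup_{0<t\le1}|H_n(t)-t|\to0$ a.s.\ (the Glivenko--Cantelli theorem).

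\section{Large-width functional limits}\label{sec:limit}

\subsection{Limit on $C(\R^I;\R)$, for one unit of a layer}

Regard $(0,1]$ as a probability space, and fix on it independent Borel functions $b\sim N(0,\sigma_b^2)$ and $\xi_1,\xi_2,\ldots\sim N(0,\sigma_w^2)$. Fix also an orthonormal basis $(e_k)$ of $L^2$. Writing $\phi(h)$ for $\phi\circ h$, define maps $W,T:L^2\to L^2$ by
\[
Wh=\sum_{k\ge1}\langle h,e_k\rangle\,\xi_k,\qquad\qquad Th=b+W\phi(h).
\]
The linear map $W$ is a white noise. The functions $Wh$ are jointly centered Gaussian on $(0,1]$ and independent of $b$, and $\langle Wh,Wh'\rangle=\sigma_w^2\langle h,h'\rangle$. Let $c_p$ be the $L^p$ norm of an $N(0,\sigma_w^2)$ variable. For $p\ge2$ we have $\|Wh\|_p=c_p\|h\|_2\le c_p\|h\|_p$, and hence
\begin{equation}\label{lip}
\|Th-Th'\|_p\le c_p\|\phi(h)-\phi(h')\|_p\le c_pL_\phi\|h-h'\|_p .
\end{equation}

On a separate probability space $(\Omega,\P)$, give unit $i$ of layer $l$ a label $U_i^{(l)}$. The labels are independent and uniform on $(0,1]$, and after discarding a null set they are distinct. From now on ``random'' and $\E$ refer to $\Omega$ only; in particular, $T$ is not random. For a random function $h$ on $(0,1]$ put
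\[
\|h\|_p=\Big(\E\int_0^1|h(t)|^p\,\dd t\Big)^{1/p}.
\]
This extends the norms of both $L^p$ and $L^p(\Omega)$. Inequality \eqref{lip} remains true for random $h,h'$: apply it at each point of $\Omega$, raise it to the power $p$, and take expectations.

\begin{lemma}[the limit]\label{lem:limit}
For $x\in\R^I$ choose Borel versions of the non-random functions
\[
g_x^{(1)}=b+\sum_{j=1}^I\xi_jx_j,\qquad g_x^{(l+1)}=Tg_x^{(l)},
\]
and set $f_i^{(l)}(x)=g_x^{(l)}(U_i^{(l)})$. For each $l$, the processes $f_1^{(l)},f_2^{(l)},\dots$ are independent and centered Gaussian, with covariance $\Sigma^{(l)}$.
\end{lemma}

\begin{proof}
Each $g_x^{(l)}$ lies in the closed linear span of $b,\xi_1,\xi_2,\dots$, so $(g_x^{(l)})_{x\in\R^I}$ is a centered Gaussian process on the probability space $(0,1]$. Its covariance is $\Sigma^{(1)}$ for $l=1$, and
\[
\langle g_x^{(l+1)},g_y^{(l+1)}\rangle=\sigma_b^2+\sigma_w^2\big\langle\phi(g_x^{(l)}),\phi(g_y^{(l)})\big\rangle
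\]
is the recursion of Definition \ref{def:cov}. Evaluation at independent uniform points gives independent copies of this process.
\end{proof}

For \textbf{Step B}, let $Q_n^{(l)}(t)$ be the $\lceil nt\rceil$-th smallest of $U_1^{(l)},\dots,U_n^{(l)}$, and define the linear operator
\[
S_n^{(l)}h=h\circ Q_n^{(l)}.
\]
Let $r_j$ be the rank of $U_j^{(l)}$ among these $n$ labels, and let $A_k=(\frac{k-1}n,\frac kn]$. Then $S_n^{(l)}h$ equals $h(U_j^{(l)})$ on $A_{r_j}$. The functions $\sqrt n\,\mathbf 1_{A_k}$ are orthonormal, so $Z_k=W(\sqrt n\,\mathbf 1_{A_k})$, $k=1,\dots,n$, are independent $N(0,\sigma_w^2)$ variables on $(0,1]$, independent of $b$. By linearity of $W$,
\begin{equation}\label{layer}
TS_n^{(l)}h=b+\frac1{\sqrt n}\sum_{j=1}^nZ_{r_j}\,\phi\big(h(U_j^{(l)})\big).
\end{equation}
We fix Borel versions of the $Z_k$ and take the right side of \eqref{layer} as the version of the left side. Now define
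\[
g_{x,n}^{(1)}=g_x^{(1)},\qquad g_{x,n}^{(l+1)}=TS_n^{(l)}g_{x,n}^{(l)}.
\]
By \eqref{layer}, $g_{x,n}^{(l)}(t)$ is a Borel function of $t$ and of the labels of layers $1,\dots,l-1$.

\begin{lemma}[the network]\label{lem:net}
For each $n$, the processes $f_i^{(l)}(x,n)=g_{x,n}^{(l)}(U_i^{(l)})$ form a network of width $n$.
\end{lemma}

\begin{proof}
Take $h=g_{x,n}^{(l)}$ in \eqref{layer} and evaluate at $U_i^{(l+1)}$. This gives \eqref{net} with
\[
b_i^{(l)}=b(U_i^{(l)}),\qquad w_{i,j}^{(1)}=\xi_j(U_i^{(1)}),\qquad w_{i,j}^{(l+1)}=Z_{r_j}(U_i^{(l+1)}).
\]
The parameters of the first layer have the law required by Definition \ref{def:net}. Condition on the labels of layers $1,\dots,l$, which fix the parameters of those layers and the permutation $(r_j)$. The parameters of the units of layer $l+1$ are then independent copies of $(b,Z_{r_1},\dots,Z_{r_n})$. This vector has law $N(0,\sigma_b^2)\otimes N(0,\sigma_w^2)^{\otimes n}$ whatever the permutation is. So layer $l+1$ has parameters of the required law, independent of all earlier ones.
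\end{proof}

The next lemma is \textbf{Step C}.

\begin{lemma}[sampling]\label{lem:sample}
Let $2\le p<\infty$.
\begin{itemize}
\item[i)] If $h$ is a Borel function of $t$ and of the labels of layers $1,\dots,l-1$, then $\|S_n^{(l)}h\|_p=\|h(U_i^{(l)})\|_p=\|h\|_p$ for every $i$.
\item[ii)] If $h\in L^p$ is non-random, then $\|S_n^{(l)}h-h\|_p\to0$ as $n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Each $U_i^{(l)}$ is uniform and independent of the earlier labels, so $\E|h(U_i^{(l)})|^p=\|h\|_p^p$ by Fubini's theorem. Now take expectations in $\int_0^1|S_n^{(l)}h|^p\,\dd t=\frac1n\sum_{j=1}^n|h(U_j^{(l)})|^p$.

ii) The empirical distribution function of the $n$ labels satisfies $H_n(Q_n^{(l)}(t))=\lceil nt\rceil/n$. By the Glivenko--Cantelli theorem, a.s.\ $Q_n^{(l)}(t)\to t$ for all $t$. Bounded convergence then gives the claim for every bounded continuous function $h'$. By i), $\limsup_n\|S_n^{(l)}h-h\|_p\le2\|h-h'\|_p$, and the right side can be made arbitrarily small.
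\end{proof}

\textbf{Step D} consists of two applications of \eqref{lip}.

\begin{lemma}[comparison]\label{lem:compare}
For all $i,l\ge1$, $p\ge2$ and $x,y\in\R^I$,
\[
\sup_n\big\|f_i^{(l)}(x,n)-f_i^{(l)}(y,n)\big\|_p\le c_p(c_pL_\phi)^{l-1}|x-y|,\qquad
\lim_{n\to\infty}\big\|f_i^{(l)}(x,n)-f_i^{(l)}(x)\big\|_p=0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sample} i), the two norms equal $\|g_{x,n}^{(l)}-g_{y,n}^{(l)}\|_p$ and $\|g_{x,n}^{(l)}-g_x^{(l)}\|_p$. For $l=1$ these are $c_p|x-y|$ and $0$. By \eqref{lip} and Lemma \ref{lem:sample} i),
\begin{align}
\|g_{x,n}^{(l+1)}-g_{y,n}^{(l+1)}\|_p&\le c_pL_\phi\|S_n^{(l)}(g_{x,n}^{(l)}-g_{y,n}^{(l)})\|_p=c_pL_\phi\|g_{x,n}^{(l)}-g_{y,n}^{(l)}\|_p,\notag\\
\|g_{x,n}^{(l+1)}-g_x^{(l+1)}\|_p&\le c_pL_\phi\|S_n^{(l)}g_{x,n}^{(l)}-g_x^{(l)}\|_p
\le c_pL_\phi\Big(\|g_{x,n}^{(l)}-g_x^{(l)}\|_p+\|S_n^{(l)}g_x^{(l)}-g_x^{(l)}\|_p\Big).\label{step}
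\end{align}
The non-random function $g_x^{(l)}$ is Gaussian on $(0,1]$, hence in $L^p$. So the last term tends to $0$ by Lemma \ref{lem:sample} ii), and both claims follow by induction on $l$.
\end{proof}

The first of these bounds recovers the increment estimate of \citet{bracale}. The second takes the place of their finite-dimensional analysis.

\begin{theorem}[functional limit, one unit]\label{thm:one}
Let $\phi$ be Lipschitz and $i,l\ge1$. The centered Gaussian process $f_i^{(l)}$ with covariance $\Sigma^{(l)}$ has a continuous version, which is a.s.\ locally $\gamma$-H\"older for all $0<\gamma<1$. As $n\to\infty$, networks of width $n$ satisfy $f_i^{(l)}(n)\stackrel{d}{\to}f_i^{(l)}$ in $C(\R^I;\R)$.
\end{theorem}

\begin{proof}
It suffices to consider the networks of Lemma \ref{lem:net}. Lemma \ref{lem:compare} and Proposition \ref{prop:chain} give a continuous version of $f_i^{(l)}$ such that, for all $R$ and $\gamma$,
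\begin{equation}\label{strong}
\E[f_i^{(l)}]_{\gamma,R}<\infty,\qquad \E\sup_{K_R}\big|f_i^{(l)}(n)-f_i^{(l)}\big|\to0 .
\end{equation}
The first relation, along sequences $\gamma\uparrow1$ and $R\uparrow\infty$, gives the H\"older property. The second gives convergence in probability in $C(\R^I;\R)$, hence in distribution.
\end{proof}

\subsection{Limit on $C(\R^I;\R^\infty)$, for all units of a layer}

Let $\F^{(l)}=(f_i^{(l)})_{i\ge1}$, with the continuous versions just obtained. By Lemma \ref{lem:limit}, its coordinates are independent centered Gaussian processes with covariance $\Sigma^{(l)}$.

\begin{theorem}[functional limit, all units]\label{thm:all}
Let $\phi$ be Lipschitz and $l\ge1$. As $n\to\infty$, networks of width $n$ satisfy $\F^{(l)}(n)\stackrel{d}{\to}\F^{(l)}$ in $C(\R^I;\R^\infty)$. The limit is a.s.\ locally $\gamma$-H\"older for the distance $d$, for all $0<\gamma<1$.
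\end{theorem}

\begin{proof}
For the networks of Lemma \ref{lem:net}, \eqref{strong} and dominated convergence give
\[
\E\sup_{x\in K_R}d\big(\F^{(l)}(x,n),\F^{(l)}(x)\big)\le\sum_{i\ge1}2^{-i}\min\Big\{1,\ \E\sup_{K_R}\big|f_i^{(l)}(n)-f_i^{(l)}\big|\Big\}\to0
\]
for every $R$. This implies convergence in probability in $C(\R^I;\R^\infty)$, hence in distribution. The $\gamma$-H\"older constant of $\F^{(l)}$ on $K_R$ is at most $\sum_i2^{-i}[f_i^{(l)}]_{\gamma,R}$, whose mean is $\E[f_1^{(l)}]_{\gamma,R}<\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems \ref{thm:one} and \ref{thm:all} are the two functional limits of \citet{bracale}, under the same hypotheses and with the same path regularity. Of the earlier proofs we have kept only the increment bound and Kolmogorov's dyadic estimate. Even when specialized to Gaussian weights, the two-part proofs recalled in Section \ref{sec:intro} must also: i) prove that random covariance matrices converge; ii) deduce convergence of laws, through characteristic functions or matrix square roots; iii) lift this to function space by compactness. In our proof these three tasks are replaced by the identity \eqref{layer} and the triangle inequality \eqref{step}. Dependence between units is never estimated, and the only law of large numbers used is the one for independent uniform points.

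The argument also gives somewhat more. It provides an explicit coupling with convergence in mean \eqref{strong}, and so the convergence is joint over all layers. It applies unchanged to unequal widths $n_1,n_2,\dots$, with $S_{n_l}^{(l)}$ in place of $S_n^{(l)}$. Iterating \eqref{step} bounds the error at input $x$ in layer $l$ by
\[
\sum_{k<l}(c_pL_\phi)^{l-k}\,\big\|S_{n_k}^{(k)}g_x^{(k)}-g_x^{(k)}\big\|_p .
\]
Each term involves one width only, which explains why the relative growth of the widths does not matter.

The method has two limitations. It uses Gaussian weights in an essential way, so it does not recover the universality results of \citet{hanin} and \citet{bassetti}. It also gives no rate, because Lemma \ref{lem:sample} ii) rests on a density argument; for rates see \citet{basteri}, \citet{favaro} and \citet{bala}.

\appendix

\section*{SM A: proof of Proposition \ref{prop:chain}}

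Fix $R$ and $\gamma$, and rescale $K_R$ to $[0,1]^I$, which only changes constants. Let $D_k=2^{-k}\mathbb Z^I\cap[0,1]^I$ and $D=\bigcup_kD_k$. For a function $u$ on $D$ put
\[
\Delta_k(u)=\max\big\{|u(x)-u(y)|:\ x,y\in D_k,\ |x-y|_\infty\le2^{-k}\big\},\qquad
V(u)=\sum_{k\ge0}2^{\gamma k}\Delta_k(u).
\]
Given distinct $x,y\in D$, choose $m\ge0$ with $2^{-m-1}<|x-y|_\infty\le2^{-m}$, and round $x,y$ down coordinatewise to points $x_k,y_k\in D_k$. The pair $(x_m,y_m)$ occurs in $\Delta_m$. For $k>m$, the pairs $(x_{k-1},x_k)$ and $(y_{k-1},y_k)$ occur in $\Delta_k$. Since $x_k=x$ and $y_k=y$ for large $k$,
\begin{equation}\label{dyadic}
|u(x)-u(y)|\le2\sum_{k\ge m}\Delta_k(u)\le4V(u)\,|x-y|^\gamma .
\end{equation}

Choose $p\ge2$ with $\delta=1-\gamma-I/p>0$. The increment bound passes from $X_n$ to $X$, so both $u=X$ and $u=X_n-X$ satisfy $\|u(x)-u(y)\|_p\le2M_p|x-y|$. At most $6^I2^{kI}$ pairs occur in $\Delta_k$. Bounding a maximum of $p$-th powers by their sum gives, for these $u$,
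\begin{equation}\label{dom}
2^{\gamma k}\,\E\Delta_k(u)\le2^{\gamma k}\,(6^I2^{kI})^{1/p}\cdot2M_p\sqrt I\,2^{-k}=C\,2^{-\delta k},
\end{equation}
with $C$ independent of $k$ and $n$.

Taking $u=X$ gives $\E V(X)<\infty$. By \eqref{dyadic}, the restriction of $X$ to $D$ a.s.\ extends continuously to the cube. The extension is a version of $X$, because $X$ is continuous in probability. Continuous versions on nested cubes a.s.\ agree on the smaller cube, so they define a continuous version on $\R^I$. For continuous $u$, inequality \eqref{dyadic} extends from $D$ to the whole cube. Hence this version satisfies $\E[X]_{\gamma,R}<\infty$ for all $\gamma$ and $R$.

Now take $u=X_n-X$. For fixed $k$ we have $\E\Delta_k(X_n-X)\to0$, since $D_k$ is finite. By \eqref{dom} and dominated convergence for series, $\E V(X_n-X)\to0$, and so $\E[X_n-X]_{\gamma,R}\to0$. In the original coordinates,
\[
\E\sup_{K_R}|X_n-X|\le\E|X_n(0)-X(0)|+(R\sqrt I)^\gamma\,\E[X_n-X]_{\gamma,R}\to0 ,
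\]
which completes the proof. \qed

\section*{SM B: activations of polynomial growth}

\citet[Lemmas 1 and 4]{bracale} obtain the finite-dimensional limit assuming only that $\phi$ is continuous and $|\phi(s)|\le\alpha+\beta|s|^m$ for some $\alpha,\beta>0$ and $m\ge1$. Theorems \ref{thm:one} and \ref{thm:all} do not need this, but the same construction proves it.

Since $g_x^{(l)}$ is Gaussian on $(0,1]$, we have $\phi(g_x^{(l)})\in L^2$, so the iteration is still defined. Lemmas \ref{lem:limit}--\ref{lem:sample} and the first inequality in \eqref{lip} are unaffected. Suppose that $\|g_{x,n}^{(l)}-g_x^{(l)}\|_p\to0$ for every $p\ge2$, as is trivially true for $l=1$. Put $h_n=S_n^{(l)}g_{x,n}^{(l)}$. By Lemma \ref{lem:sample}, $\|h_n-g_x^{(l)}\|_p\to0$ for every $p\ge2$. Thus $\phi(h_n)\to\phi(g_x^{(l)})$ in measure on $\Omega\times(0,1]$ by continuity, and $\limsup_n\|\phi(h_n)\|_{2p}<\infty$ by the growth bound. Vitali's convergence theorem gives
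\[
\|g_{x,n}^{(l+1)}-g_x^{(l+1)}\|_p\le c_p\|\phi(h_n)-\phi(g_x^{(l)})\|_p\to0 .
\]
By induction, $f_i^{(l)}(x,n)\to f_i^{(l)}(x)$ in $L^p(\Omega)$ for all $i$, $l$ and $x$. The finite-dimensional distributions of $\F^{(l)}(n)$ therefore converge to those of $\F^{(l)}$. \qed

\end{document}
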